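\documentclass{article}
\usepackage{spconf,amsmath,amssymb,amsthm,algorithm,algorithmic}
\def\T{^\top}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\tY{\underline{\mathbf{Y}}}
\def\MA{\mathbf{A}}\def\MB{\mathbf{B}}\def\MC{\mathbf{C}}\def\MD{\mathbf{D}}
\def\ME{\mathbf{E}}\def\MF{\mathbf{F}}\def\MG{\mathbf{G}}\def\MH{\mathbf{H}}
\def\MI{\mathbf{I}}\def\MM{\mathbf{M}}\def\MP{\mathbf{P}}\def\MS{\mathbf{S}}
\def\MU{\mathbf{U}}\def\MX{\mathbf{X}}\def\MY{\mathbf{Y}}\def\MZ{\mathbf{Z}}
\def\vc{\mathbf{c}}\def\bc{\bar{\mathbf{c}}}\def\bC{\bar{\mathbf{C}}}
\def\zero{\mathbf{0}}\def\tk{\tilde{k}}
\def\rank{\operatorname{rank}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\ninept

\title{Hyperspectral Super-Resolution with Arbitrary Abundance Maps:\\ A Coupled Block-Term Identifiability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
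\name{}
\address{}

\begin{document}
\maketitle

\begin{abstract}
Hyperspectral super-resolution (HSR) reconstructs a scene from a spatially coarse hyperspectral image (HSI) and a spectrally coarse multispectral image (MSI). Zhang, Fu, Huang and Wang showed that a coupled block-term decomposition identifies the endmembers and abundance maps of the scene. However, their guarantee requires random abundance maps, and it gains only one material for every two additional MSI bands. In this work the maps are arbitrary, subject to explicit rank conditions, and only the spectra are generic. We show that if the HSI can be unmixed, uniqueness holds for a number of materials that grows as the \emph{product} of the number of MSI bands and a Kruskal rank of the HSI, even when the MSI is not identifiable. Moreover, the scene remains the only regular solution in a range that, for square images, comes within about two bands of the counting bound. If the HSI cannot be unmixed, we obtain a condition that contains the original one and admits up to about twice as many materials. A linear-algebraic algorithm and converse results accompany the analysis.
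\end{abstract}

\section{Introduction}
Spectral sensors trade spatial resolution against spectral resolution. \emph{Hyperspectral super-resolution} (HSR) undoes this trade-off by combining a hyperspectral image (HSI) with a multispectral image (MSI) of the same area. The sought super-resolution image (SRI) has many more entries than the two observations, so a basic question is which scenes the data determine.

Coupled tensor models answer this question under low-rank assumptions. Guarantees were given for the canonical polyadic decomposition (CPD) in \cite{kan} and for the Tucker model in \cite{prevost}. Zhang \emph{et al.} \cite{zhang} obtained one for the \emph{block-term decomposition} (BTD), whose terms are the abundance maps and spectra of the materials. Later work treats unknown blurring \cite{ding}, endmember variability \cite{dingfu} and unregistered images \cite{song}.

The theorem of \cite{zhang} has two limitations, which persist in \cite{ding,song}. First, it holds for almost every choice of abundance maps. It therefore says nothing about maps that are sparse, piecewise constant or band-limited, since these form null sets. Second, the maps are identified from the MSI alone, through a Kruskal-type inequality \cite{kruskal,dl08}. The spatial information in the HSI is not used for this purpose.

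Related results do not remove these limitations. The generic BTD bounds of Domanov and De Lathauwer \cite{ddl} improve on \cite{dl08}. With fewer bands than materials, however, they need one side of the image to exceed the total rank of all the maps but one. The coupled results in \cite{sorensen,borsoi} concern tensors with a common factor, or recover each factor from a tensor that determines it. For the CPD one can go well beyond Kruskal's bound \cite{co,koiran,kmw}, but those ranges are established with all three factors generic.

In this work, we fix the abundance maps and describe them by Kruskal ranks, $k$ at the MSI resolution and $\tk$ at the HSI resolution. For square images with $K_M$ multispectral bands, \cite{zhang} allows at most $k+K_M/2-1$ materials. When the HSI can be unmixed, we prove uniqueness up to $k+(K_M-1)\tk-1$ materials. We also prove uniqueness among regular solutions up to at least $(K_M-2)(k+\tk-1)/2$ materials, whereas the counting bound is about $K_M(k+\tk)/2$. A third theorem needs no more of the HSI than \cite{zhang} does, and contains the theorem of \cite{zhang} as a special case.

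\section{Preliminaries and Prior Work}
\subsection{Tensor Algebra}
We write $\circ$ for the outer product, $\otimes$ for the tensor or Kronecker product, and $\Lambda^tV$ for the $t$th exterior power of a vector space $V$. Subspaces are \emph{independent} if their sum is direct. The (block) \emph{Kruskal rank} of $\MA=[\MA_1,\ldots,\MA_R]$ is the largest $k_A\le R$ such that any $k_A$ blocks together have full column rank \cite{dl08}. For generic $I\times L$ blocks it equals $\min(\lfloor I/L\rfloor,R)$.

\subsection{Block-Term Decomposition (BTD)}
A BTD in rank-$(L_r,L_r,1)$ terms is an expression $\sum_{r=1}^R\MH_r\circ\vc_r$ in which $\MH_r$ is a matrix of rank $L_r$. The following condition is De Lathauwer's criterion for its uniqueness when $\MC=[\vc_1,\ldots,\vc_R]$ has independent columns \cite{dl11}.

\smallskip
\noindent\textbf{(U)} $\MC$ has full column rank, $\rank\MH_r=L_r$ for all $r$, and
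\[
\rank\Big(\sum_r w_r\MH_r\Big)>\max\{L_r: w_r\neq0\}
\]
for every $w\in\R^R$ with at least two nonzero entries.
\smallskip

For generic $I\times J$ matrices of rank $L<\min(I,J)$, the requirement on the $\MH_r$ holds when $R\le(I-L)(J-L)$ \cite[Thm.~2.16]{ddl}.

\section{Signal Model and Background}
We use the model of \cite{zhang} and allow unequal ranks. The SRI is
\[
\tY_S=\sum_{r=1}^R\MS_r\circ\vc_r\in\R^{I_M\times J_M\times K_H},\qquad \MS_r=\MA_r\MB_r\T,
\]
where $\MA_r$ and $\MB_r$ have $L_r\ge1$ independent columns. Here $\MS_r$ is the abundance map and $\vc_r$ the spectrum of material $r$. Put $N=\sum_rL_r$. Given $\MP_1\in\R^{I_H\times I_M}$, $\MP_2\in\R^{J_H\times J_M}$ and $\MP_3\in\R^{K_M\times K_H}$, all of full row rank, we observe
\begin{equation}\label{model}
\tY_H=\sum_r\MH_r\circ\vc_r,\qquad \tY_M=\sum_r\MS_r\circ\bc_r,
\end{equation}
where $\MH_r=\MP_1\MS_r\MP_2\T$ and $\bc_r=\MP_3\vc_r$. We write $\bC=\MP_3\MC$.

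An \emph{exact fit} is a collection $\{\MS'_r,\vc'_r\}_{r=1}^R$ with $\sum_r\rank\MS_r'\le N$ that produces the same two images. Primes denote the quantities attached to it. The factors are \emph{essentially unique} if every exact fit has the terms $\MS_r\circ\vc_r$, up to order. The SRI is then determined. The result we improve is the following.

\begin{Theorem}[{\cite[Thm.~2]{zhang}}]\label{old}
Let $L_r=L$ for all $r$, and let $(\MA,\MB,\MC)$ have a joint density. The factors are essentially unique with probability one provided that $I_MJ_M\ge L^2R$, $I_HJ_H\ge R$ and
\[
\min(\lfloor I_M/L\rfloor,R)+\min(\lfloor J_M/L\rfloor,R)+\min(K_M,R)\ge2R+2.
\]
\end{Theorem}

\section{Proposed Approach}
Our starting point is a matrix that contains both images. Let $\MY_j=\tY_M(:,:,j)$. For $z\in\CC^{K_M}$, let $\MD_z$ be block diagonal with blocks $(z\T\bc_r)\MI_{L_r}$, and write $\MD_j$ when $z$ is the $j$th unit vector $e_j$. Thus $\MY_j=\MA\MD_j\MB\T$. Define
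\[
\ME_z=\begin{bmatrix}\MA\MD_z\\ \MP_1\MA\MD_1\\ \vdots\\ \MP_1\MA\MD_{K_M}\end{bmatrix},\qquad
\MF_z=\begin{bmatrix}\MB\MD_z\\ \MP_2\MB\MD_1\\ \vdots\\ \MP_2\MB\MD_{K_M}\end{bmatrix}.
\]
If $\MD_z$ is invertible, then $\MM_z=\ME_z\MD_z^{-1}\MF_z\T$ equals
\begin{equation}\label{border}
\MM_z=\begin{bmatrix}\sum_jz_j\MY_j&\big[\MY_j\MP_2\T\big]_j\\[3pt]
\big[\MP_1\MY_i\big]_i&\Big[\sum_r\frac{\bc_r(i)\bc_r(j)}{z\T\bc_r}\MH_r\Big]_{i,j}\end{bmatrix}.
\end{equation}
Three of the four blocks come from the MSI. The fourth is known as soon as the HSI has been unmixed. Hence $\MM_z$ is computable. It has rank at most $N$, and it is taller and wider than an MSI band, so it can reveal low-rank structure when every band has full rank.

Certifying uniqueness through a matrix whose rank is additive over the terms is an idea we take from \cite{koiran,kmw,sivan}. The new ingredients are the coupled matrix \eqref{border} and the use of its dependence on $z$.

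\subsection{Identifiability}
Let $k_A,k_B,\tk_A,\tk_B$ be the Kruskal ranks of $\MA,\MB,\MP_1\MA,\MP_2\MB$, and set
\[
k=\min(k_A,k_B),\qquad \tk=\min(\tk_A,\tk_B).
\]
The maps and $\MP_1,\MP_2$ are now fixed. ``For almost every $\bC$'' means outside a null subset of $\R^{K_M\times R}$ that depends only on them. This covers random spectra seen by a fixed sensor. It also covers a fixed scene with independent spectra, seen through a random $\MP_3$. Condition (U) always refers to the HSI in \eqref{model}, and it implies $\tk\ge1$.

\begin{Theorem}\label{main}
Assume (U), $K_M\ge2$ and
\begin{equation}\label{cond}
R\le k+(K_M-1)\,\tk-1.
\end{equation}
Then the factors are essentially unique for almost every $\bC$.
\end{Theorem}

The proof is in Appendix A. Each additional band is now worth $\tk$ materials, compared with half a material in Theorem~\ref{old}. The proof also gives a test for a specific $\bC$ with nonzero columns. It suffices that $\MF_z$ has full column rank for some $z$, and that $\ME_z$ has full column rank for all nonzero $z$ in some two-dimensional subspace of $\CC^{K_M}$.

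To go further, call an exact fit with rank factorizations $\MS_r'=\MA_r'\MB_r'^\top$ \emph{regular} if the linear system
\begin{equation}\label{reg}
\begin{gathered}
\MP_1\MX=\zero,\qquad\MP_2\MZ=\zero,\\
\MX\MD_j'\MB'^\top+\MA'\MD_j'\MZ\T=\zero,\quad j=1,\ldots,K_M-1,
\end{gathered}
\end{equation}
has only the solution $(\MX,\MZ)=(\zero,\zero)$. This is a Jacobian rank test with one band held out. It does not depend on the order, scaling or factorization of the terms, and it can be run without knowing the ground truth.

\begin{Theorem}\label{count}
Assume (U), $K_M\ge3$ and
\begin{equation}\label{cond2}
R\le (K_M-1)\,\tk+\Big\lfloor\frac{K_M-1}{2}\Big\rfloor(k-\tk-1).
\end{equation}
(i) For almost every $\bC$, the ground truth is regular, and every regular exact fit has the same terms.

\noindent(ii) Let $\theta\mapsto(\MA(\theta),\MB(\theta))$ be a polynomial map on $\R^\nu$ whose family of tuples $(\MS_r(\theta))_r$ is closed under rescaling each map. For almost every $(\theta,\bC)$ at which the above assumptions hold, every exact fit with maps in this family has the same terms as the ground truth.
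\end{Theorem}

The proof is in Appendix B. Part (i) gives a single rule that recovers the SRI for all such maps: return a regular exact fit. It does not exclude irregular fits. Part (ii) removes this qualification when a prior is imposed and the scene is typical for that prior. One may, for instance, confine each $\MA_r$ and $\MB_r$ to any linear subspace. This includes zero patterns, band limits and the absence of any constraint.

Condition (U) serves only to determine the terms $\MH_r\circ\vc_r$, of rank $L_r$. Another unmixing guarantee may replace it. This matters for maps that sum exactly to one, which violate (U).

We next ask only that the $\MH_r$ be linearly independent. This is necessary if $K_H>K_M$. Indeed, if $\sum_rw_r\MH_r=\zero$ and $\MP_3v=\zero$, then the spectra $\vc_r+w_rv$ give the same data.

\begin{Theorem}\label{msi}
Let the $\MH_r$ be linearly independent, and choose $K$ with $2\le K\le\min(K_M,R)$. Write $R-1=g(K-1)+s$ with $0\le s<K-1$, and put $h(t)=1+gt+\min(t,s)$. Assume that

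\noindent(a) $k_A\ge h(p)$ and $k_B\ge h(q)$ for some integers $p,q\ge2$ with $p+q=K$, or

\noindent(b) $\max(k_A,k_B)=R$ and $k\ge R-K+2$.

\noindent Then the factors are essentially unique for almost every $\bC$.
\end{Theorem}

The proof is in Appendix C. It uses Koszul flattenings \cite{lo}, which Kothari, Moitra and Wein \cite{kmw} applied to the CPD with generic factors.

To see that Theorem~\ref{msi} contains Theorem~\ref{old}, take $K=\min(K_M,R)$. For generic maps, $I_HJ_H\ge R$ makes the $\MH_r$ independent, and the last inequality of Theorem~\ref{old} reads $(R-k_A)+(R-k_B)\le K-2$. If one bracket vanishes, this is (b). Otherwise take $q=R-k_A+1$ and $p=K-q$. Since $g\ge1$, we have $h(t)\le R-(K-1-t)$, and (a) follows. The condition $I_MJ_M\ge L^2R$ is not needed.

The following converses are proved in Appendix D.

\begin{Proposition}\label{limits}
(i) Let $I_M=J_M>I_H=J_H\ge\max_rL_r$. If $N>K_M(I_M+I_H)/2$, then essential uniqueness fails for almost every $(\MA,\MB,\MC)$.

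\noindent(ii) Let $L\ge1$, $2\le k_A,k_B\le R$, $D=k_A+k_B-1$ and
\[
K_MD/(K_M+1)<R\le D.
\]
There are nonnegative rank-$L$ maps with these Kruskal ranks, and matrices $\MP_1,\MP_2$ making the $\MH_r$ independent, such that essential uniqueness fails for every $\MC$ with nonzero columns.
\end{Proposition}

For $L_r=L$, $I_M=kL$ and $I_H=\tk L$, part (i) gives the counting bound $R\le K_M(k+\tk)/2$. With two bands, Theorem~\ref{main} misses it by one material. With more bands, Theorem~\ref{count} reaches at least $(K_M-2)(k+\tk-1)/2$.

Part (ii) shows that without (U), failure begins below $R=k_A+k_B$, however many bands there are. It also shows that Theorem~\ref{msi} is sharp for
\[
(k_A,k_B,R)=(1+gp,\;1+gq,\;1+g(p+q-1)),
\]
with any $g\ge1$ and $p,q\ge2$: here $p+q$ bands suffice and $p+q-1$ do not.

\subsection{Algorithm}
The proof of Theorem~\ref{main} is constructive. Once the HSI has been unmixed, Algorithm~1 completes the reconstruction with polynomially many arithmetic operations. In the setting of Theorem~\ref{main}, it succeeds with probability one (see Appendix A).

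\begin{algorithm}[htb]
\caption{Fusion after unmixing the HSI}
\begin{algorithmic}
\STATE \textbf{Input:} $\tY_M,\MP_1,\MP_2,\MP_3$ and $\{\MH_r,\vc_r\}_{r=1}^R$
\STATE compute rank factorizations $\MH_r=\tilde\MA_r\tilde\MB_r\T$
\FOR{$I_M$ independent Gaussian vectors $z$}
\STATE form $\MM_z$ by \eqref{border} and compute its range
\STATE record the linear equations in $\MA$ stating that the columns of $[\MA\MD_z;\tilde\MA\MD_1;\ldots;\tilde\MA\MD_{K_M}]$ lie in this range
\ENDFOR
\STATE solve the recorded equations for $\MA$
\STATE solve $\MA\MD_j\MB\T=\MY_j$, $j=1,\ldots,K_M$, for $\MB$
\STATE \textbf{Output:} $\sum_r(\MA_r\MB_r\T)\circ\vc_r$
\end{algorithmic}
\end{algorithm}

\section{Numerical Results}
Table 1 evaluates the bounds at the image sizes used in \cite{zhang}, namely $I_M=J_M=145$, $I_H=J_H=29$ and $K_H=220$. The entries come from the formulas above and involve no simulation. We take the largest possible Kruskal ranks. Generic factors attain these ranks and satisfy (U) throughout the table.

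\begin{table}[htb]
\caption{Largest number of materials allowed by each result.}
\centering\scriptsize
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$L$&$K_M$&Thm.~\ref{old}&Thm.~\ref{main}&Thm.~\ref{count}&Thm.~\ref{msi}&Counting bound\\\hline
20&4&8&9&8&10&17\\
20&8&10&13&22&11&34\\\hline
7&2&20&23&--&20&24\\
7&4&21&31&27&29&49\\
7&8&23&47&73&32&99\\
7&13&25&67&138&35&161\\\hline
\end{tabular}
\end{table}

The experiment in \cite{zhang} uses $L=20$, $K_M=4$ and $R=10$. These values lie outside Theorem~\ref{old} and inside Theorem~\ref{msi}. In the third row with $R=23$, the maps have $45{,}563$ degrees of freedom and the MSI has only $42{,}050$ entries. No argument that identifies the maps from the MSI alone can reach this case.

\section{Conclusions}
We showed that coupled BTD identifiability does not need random abundance maps. Rank conditions on the maps and generic spectra suffice, and an unmixable HSI turns the additive bound on the number of materials into a multiplicative one. Our analysis concerns exact data and does not address noise. It also remains open whether irregular exact fits can exist, for a set of spectra of positive measure, in the range between \eqref{cond} and \eqref{cond2}.

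\begin{thebibliography}{99}
\bibitem{kan} C.~I. Kanatsoulis, X.~Fu, N.~D. Sidiropoulos, and W.-K. Ma, ``Hyperspectral super-resolution: A coupled tensor factorization approach,'' \emph{IEEE Trans. Signal Process.}, 2018.
\bibitem{prevost} C.~Pr\'evost, K.~Usevich, P.~Comon, and D.~Brie, ``Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms,'' \emph{IEEE Trans. Signal Process.}, 2020.
\bibitem{zhang} G.~Zhang, X.~Fu, K.~Huang, and J.~Wang, ``Hyperspectral super-resolution: A coupled nonnegative block-term tensor decomposition approach,'' in \emph{Proc. IEEE CAMSAP}, 2019, arXiv:1910.10275.
\bibitem{ding} M.~Ding, X.~Fu, T.-Z. Huang, J.~Wang, and X.-L. Zhao, ``Hyperspectral super-resolution via interpretable block-term tensor modeling,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2021.
\bibitem{dingfu} M.~Ding and X.~Fu, ``Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability,'' arXiv:2512.19489, 2025.
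\bibitem{song} J.~Song, S.~Shrestha, and X.~Fu, ``Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability,'' arXiv:2603.21510, 2026.
\bibitem{kruskal} J.~B. Kruskal, ``Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics,'' \emph{Linear Algebra Appl.}, 1977.
\bibitem{dl08} L.~De Lathauwer, ``Decompositions of a higher-order tensor in block terms, Part II: Definitions and uniqueness,'' \emph{SIAM J. Matrix Anal. Appl.}, 2008.
\bibitem{ddl} I.~Domanov and L.~De Lathauwer, ``On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms,'' \emph{SIAM J. Matrix Anal. Appl.}, 2020, arXiv:1808.02423.
\bibitem{sorensen} M.~S{\o}rensen and L.~De Lathauwer, ``Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms, Part I: Uniqueness,'' \emph{SIAM J. Matrix Anal. Appl.}, 2015.
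\bibitem{borsoi} R.~A. Borsoi, K.~Usevich, D.~Brie, and T.~Adali, ``Personalized coupled tensor decomposition for multimodal data fusion: Uniqueness and algorithms,'' arXiv:2412.01102, 2024.
\bibitem{co} L.~Chiantini and G.~Ottaviani, ``On generic identifiability of 3-tensors of small rank,'' \emph{SIAM J. Matrix Anal. Appl.}, 2012.
\bibitem{koiran} P.~Koiran, ``An efficient uniqueness theorem for overcomplete tensor decomposition,'' arXiv:2404.07801, 2024.
\bibitem{kmw} P.~K. Kothari, A.~Moitra, and A.~S. Wein, ``Overcomplete tensor decomposition via Koszul--Young flattenings,'' arXiv:2411.14344, 2024.
\bibitem{dl11} L.~De Lathauwer, ``Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms,'' \emph{SIAM J. Matrix Anal. Appl.}, 2011.
\bibitem{sivan} S.~Sivan, ``Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz--Petrov generalization,'' arXiv:2609.13693, 2026.
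\bibitem{lo} J.~M. Landsberg and G.~Ottaviani, ``Equations for secant varieties of Veronese and other varieties,'' \emph{Ann. Mat. Pura Appl.}, 2013.
\bibitem{aop} H.~Abo, G.~Ottaviani, and C.~Peterson, ``Induction for secant varieties of Segre varieties,'' \emph{Trans. Amer. Math. Soc.}, 2009.
\bibitem{wax} M.~Wax and I.~Ziskind, ``On unique localization of multiple sources by passive sensor arrays,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 1989.
\end{thebibliography}

\clearpage
\appendix
\section{Proof of Theorem 2}
Algebraic sets are taken over $\CC$, and \emph{generic} means outside a proper algebraic subset. The real points of such a subset form a null set. We call a constructible set \emph{thin} if its codimension is at least two. Two standard facts will be used.

\smallskip
\noindent(F1) Let $\mathcal Y$ be an irreducible variety. If a constructible subset of $\CC^{K\times R}\times\mathcal Y$ has a thin slice over every point of $\mathcal Y$, then its slice over a generic point of $\CC^{K\times R}$ is thin. This follows from the fiber dimension theorem.

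\noindent(F2) A rational function on $\CC^m$ that is regular outside a thin set is a polynomial. Indeed, a nonconstant reduced denominator would vanish on a hypersurface.

\begin{Lemma}\label{line}
Let $n\ge2$ and let $Z\subset(\PP^{n-1})^R$ be closed. Suppose that for each $r_0$ there are points $u_r$, $r\ne r_0$, and a line $\ell$ such that $(u_1,\ldots,u_R)\notin Z$ for all $u_{r_0}\in\ell$. Then $Z$ is thin.
\end{Lemma}
\begin{proof}
Otherwise $Z$ contains the zero set of a multihomogeneous polynomial that has positive degree in some $u_{r_0}$. With the other points fixed, this polynomial has a zero on $\ell$, a contradiction.
\end{proof}

The next lemma is stated for $K$ bands, so that it also applies to subsets of the bands and materials.

\begin{Lemma}\label{key}
Let $K\ge2$, $k\ge\tk\ge1$ and $R\le k+(K-1)\tk-1$. Suppose that any $k$ or fewer blocks of $\MA$, and of $\MB$, together have full column rank. Suppose the same for any $\tk$ or fewer blocks of $\MP_1\MA$, and of $\MP_2\MB$. Then, for generic $\bC\in\CC^{K\times R}$:

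\noindent(i) $\ME_z$ and $\MF_z$ have full column rank for $z$ outside a thin set;

\noindent(ii) if $x\in\CC^{I_M}$ and $[x;\zero]$ lies in the range of $\ME_z$ for a Zariski dense set of $z$, then $x=\zero$.
\end{Lemma}
\begin{proof}
(i) First fix $z=e_1$. The $r$th block column of $\ME_z$ is linear in $\bc_r$, so rank deficiency defines a closed set $Z\subset(\PP^{K-1})^R$.

Given $r_0$, let $\bc_{r_0}$ be any nonzero vector in $\langle e_1,e_2\rangle$. Let the other spectra be unit vectors, using $e_1$ at most $k-1$ times, $e_2$ at most $\tk-1$ times, and each other $e_j$ at most $\tk$ times. This is possible because $R-1\le k+(K-1)\tk-2$. A kernel vector $(v_r)_r$ of $\ME_z$ satisfies
\[
\sum_r\bc_r(1)\MA_rv_r=\zero,\qquad\sum_r\bc_r(j)\MP_1\MA_rv_r=\zero\quad(j\ge2).
\]
The first sum involves at most $k$ blocks, and each other sum at most $\tk$. Hence $\bc_r(j)v_r=\zero$ for all $j$ and $r$, so every $v_r$ vanishes. By Lemma~\ref{line}, $Z$ is thin.

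For any $z\ne\zero$, apply to all spectra an invertible matrix with first row $z\T$. This turns $\ME_z$ into $\ME_{e_1}$, up to invertible row operations. So the deficient $\bC$ with nonzero columns form a thin set for every $z\ne\zero$. Now (F1) gives the claim for $\ME_z$, since $\{\zero\}$ is also thin. The same argument applies to $\MF_z$.

(ii) Let $\Omega$ be the open cone on which $\ME_z$ has full column rank. The condition on $x$ is closed in $\Omega$, so it holds throughout $\Omega$. By Cramer's rule, the solution $v(z)$ of $\ME_zv=[x;\zero]$ is regular on $\Omega$. By (F2) it is polynomial. Only the top block of $\ME_z$ depends on $z$, and it is linear in $z$, so $v(\lambda z)=\lambda^{-1}v(z)$. A polynomial with this property is zero. Hence $x=\zero$.
\end{proof}

The following is essentially the criterion of \cite{dl11}.

\begin{Lemma}\label{unmix}
Under (U), every exact fit can be reordered, rescaled and factored so that
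\begin{equation}\label{normal}
\MC'=\MC,\qquad\MP_1\MA'=\MP_1\MA,\qquad\MP_2\MB'=\MP_2\MB.
\end{equation}
\end{Lemma}
\begin{proof}
By (U), the $\MH_r$ are independent and the spectral unfolding of $\tY_H$ has rank $R$. Thus $\MH'_r=\sum_i\MG(r,i)\MH_i$ for an invertible $\MG$. Reorder the fit so that $\MG$ has no zero on its diagonal. Then
\[
\rank\MS_r'\ge\rank\MH_r'\ge L_r,
\]
and the last inequality is strict if row $r$ of $\MG$ has a second nonzero entry. Since $\sum_r\rank\MS'_r\le N$, the matrix $\MG$ is diagonal and $\rank\MS_r'=L_r$. After rescaling, $\MH_r'=\MH_r$, and hence $\MC'=\MC$.

Now $(\MP_1\MA_r',\MP_2\MB_r')$ and $(\MP_1\MA_r,\MP_2\MB_r)$ are two rank factorizations of $\MH_r$. They differ by an invertible $L_r\times L_r$ matrix, which we absorb into $(\MA'_r,\MB'_r)$.
\end{proof}

We now prove Theorem~\ref{main}. Let $\bC$ be generic, and take an exact fit satisfying \eqref{normal}. The right side of \eqref{border} is the same for the fit and for the ground truth, so
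\[
\ME_z\MD_z^{-1}\MF_z\T=\ME_z'\MD_z^{-1}\MF_z'^\top.
\]
For generic $z$, Lemma~\ref{key}(i) shows that the left side has rank $N$ and the same range as $\ME_z$. Since $\ME_z'$ has only $N$ columns, it has that range too. The columns of
\[
(\ME_z'-\ME_z)\MD_z^{-1}=[\MA'-\MA;\zero]
\]
therefore lie in the range of $\ME_z$. Lemma~\ref{key}(ii) gives $\MA'=\MA$. Cancelling $\ME_z\MD_z^{-1}$ then gives $\MF_z'=\MF_z$, so $\MB'=\MB$.\hfill$\square$

\smallskip
For Algorithm~1, factor the true maps so that $\MP_1\MA=\tilde\MA$. The true $\MA$ solves the recorded equations almost surely. Any other solution differs from it by columns $x$ such that $[x;\zero]$ lies in the range of every sampled $\ME_z$. While the space of such $x$ is nonzero, Lemma~\ref{key}(ii) shows that a new sample lowers its dimension almost surely. So $I_M$ samples suffice. Finally, $\MB$ is determined because the rows of the $\MA\MD_j$ span those of $\ME_z$.

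\section{Proof of Theorem 3}
Let $n=K_M-1$, and let $\MU=[u_1,\ldots,u_R]$ consist of the first $n$ rows of $\bC$.

\smallskip
\noindent\emph{Step 1: the ground truth is regular.} First consider the system \eqref{reg} at the ground truth, restricted to a set of bands and materials to which Lemma~\ref{key} applies, with generic spectra. Multiplying its last equations by $\MP_1$ on the left, or by $\MP_2\T$ on the right, gives $\MP_1\MA\MD_j\MZ\T=\zero$ and $\MX\MD_j\MB\T\MP_2\T=\zero$. Therefore
\[
[\MX;\zero]\,\MF_z\T+\ME_z\,[\MZ;\zero]\T=\zero .
\]
For generic $z$, the matrix $\MF_z\T$ has a right inverse, so the columns of $[\MX;\zero]$ lie in the range of $\ME_z$. Lemma~\ref{key} gives $\MX=\zero$, and then $\MZ=\zero$.

We now use a splitting argument in the spirit of \cite{aop}. Divide the $n$ bands into $\lfloor n/2\rfloor$ groups of sizes $n_i\in\{2,3\}$. The numbers $k+(n_i-1)\tk-1$ add up to the right side of \eqref{cond2}. We can thus distribute the materials so that group $i$ receives at most $k+(n_i-1)\tk-1$ of them.

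Let each $u_r$ be generic on the bands of its group and zero elsewhere. Then \eqref{reg} splits into systems of the kind just treated, so it has only the zero solution. This property is Zariski open in $\MU$, so it holds for generic $\MU$.

\smallskip
\noindent\emph{Step 2: part (i).} Fix such a real $\MU$. Let $\mathcal Z$ be the algebraic set of pairs $(\MA',\MB')$ that satisfy the last two equations of \eqref{normal} and $\MA'\MD_j\MB'^\top=\MY_j$ for $j\le n$. It does not depend on the last row of $\bC$.

By Lemma~\ref{unmix}, a regular exact fit gives a point of $\mathcal Z$ at which the Jacobian of the defining equations is injective. Such points are isolated, so there are finitely many. Each can match the last band only if
\begin{equation}\label{last}
\sum_r\bC(K_M,r)(\MS_r'-\MS_r)=\zero.
\end{equation}
Unless $\MS'_r=\MS_r$ for all $r$, this confines the last row of $\bC$ to a proper subspace. The exceptional set of $\bC$ is semialgebraic, and it is null by Fubini's theorem.

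\smallskip
\noindent\emph{Step 3: part (ii).} We may suppose that the assumptions hold for some $\theta$. Let $\mathcal M$ be the Zariski closure of the family of tuples $(\MS_r(\theta))_r$, which is irreducible. Let $\mathcal M^*$ be the union of its images under permutations of the materials. On $\mathcal M^*\times\CC^{n\times R}$, whose components all have the same dimension $\mu$, define
\[
f\big((\MS_r)_r,\MU\big)=\Big((\MP_1\MS_r\MP_2\T)_r,\ \MU,\ \sum_r\MS_r\circ u_r\Big).
\]

Take a ground truth and a $\MU$ as in Step 1. A matrix $\MS_r'$ of rank at most $L_r$ with $\MP_1\MS'_r\MP_2\T=\MH_r$ has unique factors normalized as in \eqref{normal}. They depend linearly on it:
\begin{equation}\label{factors}
\MA_r'=\MS_r'\MP_2\T\big((\MP_2\MB_r)\T\big)^\dagger,\quad \MB_r'^\top=(\MP_1\MA_r)^\dagger\MP_1\MS_r'.
\end{equation}
Hence the ground truth is isolated in its fiber within $\mathcal M\times\CC^{n\times R}$. By the fiber dimension theorem, $f(\mathcal M\times\CC^{n\times R})$ has dimension $\mu$.

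On the other hand, the values of $f$ whose fiber in $\mathcal M^*\times\CC^{n\times R}$ is infinite form a set of dimension less than $\mu$. So the fiber through the ground truth is finite for generic $(\theta,\MU)$. By Lemma~\ref{unmix}, every exact fit from the family lies in this fiber after reordering and rescaling. We conclude from \eqref{last} as in Step 2.\hfill$\square$

\section{Proof of Theorem 4}
Keep only the first $K$ bands of the MSI, and regard $\bc_r$ and $\bc'_r$ as vectors in $V=\CC^K$. For generic $\bC$, any $K$ of the $\bc_r$ are independent. Let $\mathcal U_r$ and $\mathcal V_r$ be the complex column spaces of $\MA_r$ and $\MB_r$, and put $\mathcal W=\sum_r\mathcal U_r\otimes\bc_r$. We shall prove two claims for generic $\bC$.

\smallskip
\noindent(W1) If $a_r\in\mathcal U_r$ and $\sum_ra_r\otimes\bc_r$ has rank at most one, then at most one $a_r$ is nonzero.

\noindent(W2) For every exact fit and every column $a$ of $\MS_i'$, we have $a\otimes\bc_i'\in\mathcal W$.
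\smallskip

These imply the theorem. The $\bc_r$ are pairwise nonparallel, so each nonzero term $\MS'_i\circ\bc'_i$ lies in one of the spaces $\mathcal U_r\otimes\CC^{J_M}\otimes\bc_r$. These spaces are independent by (W1). Hence $\MS_r\circ\bc_r$ is the sum of the fitted terms in the $r$th space. There are only $R$ fitted terms, so each space receives exactly one. After reordering and rescaling, $\MS_r'=\MS_r$. The HSI then gives $\sum_r\MH_r\circ(\vc_r'-\vc_r)=\zero$, so $\MC'=\MC$.

\subsection{Case (b)}
By symmetry, assume $k_B=R$. Then the vectors $\sum_r\MS_ry\otimes\bc_r$, $y\in\CC^{J_M}$, fill $\mathcal W$.

Suppose that $a_1,a_2\ne0$ in (W1), and pass to the quotient of $V$ by $K-2$ of the other spectra. At most $R-K+2\le k_A$ terms survive, and their nonzero $a_r$ are independent. The images of $\bc_1$ and $\bc_2$ are also independent. The sum thus has rank two in the quotient, a contradiction. This proves (W1), and so $\dim\mathcal W=N$.

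The corresponding space $\mathcal W'$ of an exact fit contains all the vectors $\sum_r\MS_ry\otimes\bc_r$ and has dimension at most $N$. Hence $\mathcal W'=\mathcal W$, which gives (W2).

\subsection{Case (a)}
Put $n=K-1=p+q-1$.

\smallskip
\noindent\emph{Step 1: independence.} For nonzero $u_r\in\CC^n$, the space $\mathcal U_r\otimes(u_r\wedge\Lambda^{p-1}\CC^n)$ has dimension $L_r\binom{n-1}{p-1}$. The configurations for which these $R$ spaces are dependent form a closed subset of $(\PP^{n-1})^R$. We show that it is thin.

Given $r_0$, take any nonzero $u_{r_0}\in\langle e_1,e_2\rangle$, and distribute the other $u_r$ as evenly as possible among $e_1,\ldots,e_n$. Any set $T$ of $p$ coordinates then meets the supports of at most $h(p)\le k_A$ of the $u_r$. Consider a linear relation among the spaces. The coefficient of $\bigwedge_{j\in T}e_j$ in its $r$th summand lies in $\mathcal U_r$, and it vanishes unless $T$ meets the support of $u_r$. So all these coefficients vanish, and Lemma~\ref{line} applies. The same holds for $\mathcal V_r$, with $q$ in place of $p$.

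For $d\in V$ outside the lines $\langle\bc_r\rangle$, let $Q=V/\langle d\rangle$ and let $u_r$ be the class of $\bc_r$ in $Q$. Let $\Omega$ be the cone of those $d$ for which each of the two families
\begin{equation}\label{families}
\mathcal U_r\otimes(u_r\wedge\Lambda^{p-1}Q),\qquad\mathcal V_r\otimes(u_r\wedge\Lambda^{q-1}Q)
\end{equation}
is independent. By (F1), the complement of $\Omega$ is thin for generic $\bC$. Wedging with $d$ embeds $\Lambda^pQ$ in $\Lambda^{p+1}V$ and identifies the first family with
\[
\mathcal F_r(d)=\mathcal U_r\otimes(\bc_r\wedge d\wedge\Lambda^{p-1}V).
\]
These spaces are ranges of matrices that are linear in $d$ and have constant rank off the lines $\langle\bc_r\rangle$. The second family is similar, so $\Omega$ is open.

\smallskip
\noindent\emph{Step 2: proof of (W1).} Let $\sum_ra_r\otimes\bc_r=a\otimes c$ with $c\ne0$. Wedge with $c\wedge d\wedge\omega$, where $d\in\Omega$ and $\omega\in\Lambda^{p-2}V$. Independence of the $\mathcal F_r(d)$ gives $a_r\otimes(\bc_r\wedge c\wedge d\wedge\omega)=0$ for each $r$. The products $d\wedge\omega$ span $\Lambda^{p-1}V$, and $p+1\le K$. Hence $a_r\otimes(\bc_r\wedge c)=0$. At most one $\bc_r$ is parallel to $c$, so (W1) follows.

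\smallskip
\noindent\emph{Step 3: the flattening.} For $d\in\Omega$, define
\begin{align*}
\Phi_d:\CC^{J_M}\otimes\Lambda^{p-1}Q&\to\CC^{I_M}\otimes\Lambda^pQ,\\
y\otimes\omega&\mapsto\textstyle\sum_r\MS_ry\otimes(u_r\wedge\omega).
\end{align*}
This map depends only on $d$ and the MSI. The ranges of its $R$ summands form the first family in \eqref{families}. Under the wedge pairing into $\Lambda^nQ$, the ranges of their transposes form the second. Both families are independent, so $\Phi_d$ has rank $N\binom{n-1}{p-1}$, and its range is identified with $\bigoplus_r\mathcal F_r(d)$.

An exact fit writes $\Phi_d$ as a sum of maps whose ranks total at most $N\binom{n-1}{p-1}$. The sum of their ranges contains the range of $\Phi_d$, so it equals that range. Let $w=a\otimes\bc_i'$ be as in (W2). For $d_1\in\Omega$ and any $d_2,\ldots,d_p\in V$, we obtain a unique expansion
\begin{equation}\label{expand}
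w\wedge d_1\wedge\cdots\wedge d_p=\sum_rx_r(d_1,\ldots,d_p),\quad x_r\in\mathcal F_r(d_1).
\end{equation}

\noindent\emph{Step 4: proof of (W2).} Choose bases of the $\mathcal F_r(d_1)$ locally and apply Cramer's rule. This shows that $x_r$ is regular in $d_1\in\Omega$, hence polynomial in $d_1$ by (F2). Uniqueness in \eqref{expand} shows that $x_r$ is homogeneous of degree one in $d_1$, linear in the other arguments, and zero when two arguments coincide. Thus $x_r$ is an alternating multilinear map on $V^p$.

We have $x_r\wedge\bc_r=0$ and $x_r\wedge d_1=0$. By alternation, $x_r\wedge d_j=0$ for every $j$. Wherever $\bc_r,d_1,\ldots,d_p$ are independent, it follows that
\[
x_r=a_r(d_1,\ldots,d_p)\otimes(\bc_r\wedge d_1\wedge\cdots\wedge d_p),
\]
with $a_r$ a regular function taking values in $\mathcal U_r$. The excluded set has codimension $K-p=q\ge2$ in $V^p$, so $a_r$ is polynomial by (F2). It is homogeneous of degree zero, hence constant.

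Now \eqref{expand} says that $w-\sum_ra_r\otimes\bc_r$ has zero wedge product with all of $\Lambda^pV$. Since $p<K$, this vector is zero. Thus $w\in\mathcal W$.\hfill$\square$

\section{Proof of Proposition 1}
(i) Fix generic values of $\MC$, $\MP_1\MA$ and $\MP_2\MB$. This fixes the HSI and every $\MP_1\MY_j\MP_2\T$. The pair $(\MA,\MB)$ then ranges over an affine space of dimension $2N(I_M-I_H)$. The MSI lies in an affine space of the smaller dimension $K_M(I_M^2-I_H^2)$. By the constant rank theorem, almost every $(\MA,\MB)$ lies on a curve of exact fits. By \eqref{factors}, distinct points of this curve have distinct tuples of maps, so essential uniqueness fails.

(ii) We use Vandermonde factors, for which parameter counts of this kind are familiar from array processing \cite{wax}. Let $v_j(t)=(1,t,\ldots,t^{j-1})\T$ and
\[
\MS(t)=\big(v_{k_A}(t)v_{k_B}(t)\T\big)\otimes\MI_L.
\]
Put $\MS_r=\MS(t_r)$ with distinct $t_r>0$. These maps have the required Kruskal ranks.

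Choose positive integers $m_1\le k_A$ and $m_2\le k_B$ with $m_1+m_2-1=R$, and let $\MP_i$ select the first $m_iL$ coordinates. The nonzero entries of $\MS(t)$ are the monomials of degree less than $D$. Those of $\MP_1\MS(t)\MP_2\T$ are the monomials of degree less than $R$. In particular, the $\MH_r$ are independent.

Since $K_M(D-R)<R$, there is a real polynomial $\psi\neq0$ of degree less than $R$ such that
\[
\sum_r\psi(t_r)\,t_r^j\,\bc_r=\zero,\qquad0\le j<D-R.
\]
For small $\epsilon\ne0$, the polynomial $\phi=\prod_r(t-t_r)+\epsilon\psi$ has distinct positive roots $t_i'$, and $\{t_i'\}\ne\{t_r\}$. Let $\ell_i$ be the Lagrange polynomials of these roots. Set $\MS_i'=\MS(t_i')$ and $\vc_i'=\sum_r\ell_i(t_r)\vc_r$.

Let $\eta$ be a monomial of degree less than $D$, and let $\chi$ be its quotient on division by $\phi$. The remainder is $\sum_i\eta(t_i')\ell_i$, so
\[
\sum_i\eta(t_i')\vc_i'=\sum_r\eta(t_r)\vc_r-\epsilon\sum_r\psi(t_r)\chi(t_r)\vc_r .
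\]
The last sum vanishes if $\deg\eta<R$, so the HSI is unchanged. It is always annihilated by $\MP_3$, so the MSI is unchanged. We have thus found an exact fit with different terms.\hfill$\square$

\end{document}
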